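# Sharp Lower Bounds for Mismatched Estimation of a Gaussian Rank-One Matrix with Non-Invariant Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian vector $s\in\mathbb R^n$ is observed through a noisy copy of $ss^T$, and a statistician estimates $ss^T$ by a posterior mean built from a wrong prior and a wrong signal-to-noise ratio (SNR). Pourkamali and Macris computed the asymptotic mean squared error (MSE) for a Gaussian prior, by a method that needs rotational invariance. We determine how much can be gained by dropping invariance. Under a mild tightness condition, the asymptotic MSE of any prior is bounded below by an explicit functional of the posterior law of the norm, and invariant priors attain the bound. Among priors with a Gaussian-distributed norm and an arbitrary independent direction, we find the smallest asymptotic MSE exactly. It equals the Pourkamali–Macris formula outside an explicit region, which lies where the SNR is underestimated by a factor larger than four. Inside that region, a prior that discards some coordinates is strictly better and is optimal. Among priors on a given sphere, the uniform one is optimal in every dimension if the assumed SNR is at least a quarter of the true one. The main tool is a finite-dimensional comparison inequality for derivatives of spherical integrals.

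## I. Introduction

The spiked Wigner model is a standard test case for principal component analysis and related inference tasks. When the statistician knows the law of the signal and the SNR, its minimum mean squared error (MMSE) is given by a scalar variational formula [1], [2].

Less is known when the statistician's model is wrong. Following Verdú's treatment of vector channels [3], Pourkamali and Macris [4] studied a Gaussian signal estimated with a Gaussian prior of the wrong variance and with the wrong SNR. Under a uniform convergence hypothesis they obtained the limiting MSE in closed form. They identify the rotational invariance of the prior as the main limitation of their technique. Barbier, Hou, Mondelli and Sáenz [5] treated structured noise, again with an invariant prior.

Without invariance the posterior is a spin glass. Camilli, Contucci and Mingione [6] analyzed the Rademacher prior and found a region of replica symmetry breaking. Guionnet, Ko, Krzakala and Zdeborová [7] proved a Parisi-type formula for compactly supported product priors. These variational formulas are not explicit, and they do not cover priors with general dependence between coordinates.

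We ask whether a non-invariant prior can improve on the error found in [4]. The symmetry of the signal does not settle this. Averaging an *estimator* over rotations lowers its error, but the result is in general not the posterior mean of the averaged *prior*. Jensen's inequality does compare the free energies of a prior and of its rotational average, as in Comets' spherical bound [8]. The MSE, however, is a derivative of the free energy, and an inequality between functions says nothing about their derivatives. In fact the answer depends on the parameters.

Our contribution is a lower bound on the MSE that needs no product structure, together with the exact optimum among priors that keep the radial law of [4] and have an independent direction. Both rest on the following inequality. For a Haar-rotated matrix and any reference measure on the sphere, the expected weight of a Gibbs sample on the top $k$ eigenvectors is at most its value for the uniform measure. To our knowledge this inequality is new. Recent comparisons between the sphere and the cube [9], [10] are asymptotic and concern the critical temperature. Ours holds for every measure, dimension and temperature.

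Section II fixes the setting and Section III states the results. Section IV contains the proofs, and Section V lists what remains open.

## II. Problem Setting

Let $n\ge2$ and $s\sim\mathcal N(0,\sigma^2I_n)$. The observation is
$$Y=\sqrt{\lambda/n}\;ss^T+Z,$$
where $Z$ is symmetric and independent of $s$, with independent $\mathcal N(0,1)$ entries above the diagonal and $\mathcal N(0,2)$ entries on it. The statistician chooses an SNR $\lambda'$ and a probability measure $P$ on $\mathbb R^n$. We write $\langle\cdot\rangle$ for the average under the mismatched posterior, which is proportional to
$$\exp\Big(\tfrac12\sqrt{\lambda'/n}\;x^TYx-\tfrac{\lambda'}{4n}\|x\|^4\Big)P(dx).$$
The error is
$$\mathrm{MSE}_n(P)=n^{-2}\,\mathbb E\big\|ss^T-\langle xx^T\rangle\big\|_F^2 .$$
All of $\sigma,\sigma',\lambda,\lambda'$ are positive and fixed. We consider two classes of priors.

- $\mathcal P_n(K)$ consists of all $P$ with $P(\|x\|^2\le Kn)\ge e^{-Kn}$. For suitable $K$ it contains any i.i.d. prior with a fixed marginal, and any family of priors with $\int\|x\|^2dP=O(n)$.
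- $\mathcal G_n(\sigma')$ consists of the laws of $\|\xi\|\,\omega$, where $\xi\sim\mathcal N(0,\sigma'^2I_n)$ and $\omega$ is an independent unit vector with an arbitrary law. Let $P_\delta$ be the member for which $\omega$ is uniform on the unit sphere of the first $\lceil\delta n\rceil$ coordinates. Then $P_1$ is the Gaussian prior of [4].

It is convenient to use the parameters
$$\theta=\sqrt\lambda\,\sigma^2,\qquad \theta'=\sqrt{\lambda'}\,\sigma'^2,\qquad \kappa=\sqrt{\lambda/\lambda'},$$
and to describe $x$ by $r=\sqrt{\lambda'}\,\|x\|^2/n$ and $\omega=x/\|x\|$. (If $x=0$, let $\omega$ be any fixed unit vector.) Put
$$r_c=\frac1{\max(1,\theta)},\qquad q(r)=(r-r_c)_+,\qquad \alpha=(1-\theta^{-2})_+,\qquad q^\star=\frac{\theta\alpha}{\kappa}.$$
The limiting Bayes-optimal error is $\mathrm{MMSE}=\sigma^4(1-\alpha^2)$. The three cases of the formula in [4, Theorem 1] combine into
$$M_G=\mathrm{MMSE}+\frac{(q_G-q^\star)^2}{\lambda'},\qquad q_G=\Big(\frac1{r_c}-\frac1{\theta'}\Big)_+ .\tag{1}$$

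## III. Main Results

**Theorem 1.** *For every $K>0$ there is a sequence $\varepsilon_n\to0$ such that every $P\in\mathcal P_n(K)$ satisfies*
$$\mathrm{MSE}_n(P)\ \ge\ \mathrm{MMSE}+\frac1{\lambda'}\,\mathbb E\big\langle(q(r)-q^\star)^2\big\rangle-\varepsilon_n .\tag{2}$$
*If $P$ is also rotationally invariant, the reverse inequality holds with $+\varepsilon_n$.*

The prior enters the right side of (2) only through the posterior law of the norm. Once that law is given, no structure in the direction can beat invariance. The value for invariant priors is essentially known [4], [5]; the new part is the inequality for all other priors.

Changing the directional part of a prior also moves the posterior norm, so Theorem 1 does not yet say whether (1) can be improved. The next theorem does.

**Theorem 2.** *Consider the region*
$$\lambda\sigma^4>1,\qquad \lambda>4\lambda',\qquad \Big(\sqrt{\lambda/\lambda'}-2\Big)\Big(\sqrt{\lambda\lambda'}\,\sigma^2\sigma'^2-1\Big)>1 .\tag{3}$$

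*(a) Outside this region,*
$$\lim_{n\to\infty}\ \inf_{P\in\mathcal G_n(\sigma')}\mathrm{MSE}_n(P)=\lim_{n\to\infty}\mathrm{MSE}_n(P_1)=M_G .$$

*(b) Inside it, let $q_0$ be the positive root of $q^2+q/\theta'=1-1/(\theta\theta')$, and put $\bar q=1/(\theta'(\kappa-2))$ and $\hat q=\max(q_0,\bar q)$. Then*
$$\lim_{n\to\infty}\ \inf_{P\in\mathcal G_n(\sigma')}\mathrm{MSE}_n(P)=M_G-\frac{\kappa-2}{\kappa\lambda'}\Big[(q_G-\bar q)^2-(\hat q-\bar q)^2\Big]<M_G .$$
*This value is the limit of $\mathrm{MSE}_n(P_\delta)$ for*
$$\delta=\frac1{\theta^2}+\frac{\hat q^2+\hat q/\theta'-1+1/(\theta\theta')}{\theta\hat q}\in[\theta^{-2},1).$$

**Remark 1.** No convergence hypothesis is needed, and the phase transition lines are included. The matched line $\lambda'=\lambda$ lies outside (3). There, the excess error that is integrated in the relative entropy sum rule of [4] is minimal over $\mathcal G_n(\sigma')$ at each SNR separately.

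**Remark 2.** Take $\sigma=1$, $\sigma'^2=5/6$, $\lambda=9$ and $\lambda'=1$. The Gaussian prior has limiting error $1.04$, which is worse than the error $1$ of the estimate zero. The prior $P_{67/90}$ ignores about a quarter of the coordinates and has limiting error $0.92$. No prior in $\mathcal G_n(\sigma')$ does better asymptotically.

### A. Priors on a Sphere

If $P$ is supported on $\{\|x\|^2=n\rho\}$, then $r$ is deterministic. Theorem 1 then shows that the uniform prior on this sphere is asymptotically optimal for all $\lambda,\lambda'$. In particular, (2) is an explicit bound for the Rademacher prior throughout its phase diagram. For $\lambda'\ge\lambda/4$ no limit is needed.

**Theorem 3.** *Let $n\ge2$ and $\lambda'\ge\lambda/4$. Let the signal have any rotationally invariant law with $\mathbb E\|s\|^4<\infty$. Let $P$ be supported on a sphere centered at the origin, and let $U$ be uniform on that sphere. Then*
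$$\mathrm{MSE}_n(P)\ge\mathrm{MSE}_n(U),$$
*with equality only if $xx^T$ has the same law under $P$ and $U$.*

The risk of $U$ at a deterministic signal depends only on $\|s\|$. Hence, for $\lambda'\ge\lambda/4$, the prior $U$ is also minimax among priors on its sphere, over signals of a given norm.

The same argument gives a statement about spin glasses. Let $W=Z/\sqrt n$, and let $\nu$ be the uniform probability on the unit sphere $\mathbb S^{n-1}$.

**Corollary 1.** *Let $n\ge2$ and $\beta>0$, and let $\mu$ be any probability on $\mathbb S^{n-1}$. Let $\omega,\omega'$ be independent samples from the Gibbs measure proportional to $e^{n\beta\,\omega^TW\omega/2}\mu(d\omega)$. Then*
$$\mathbb E\langle(\omega\cdot\omega')^2\rangle_\mu\ \ge\ \mathbb E\langle(\omega\cdot\omega')^2\rangle_\nu .$$

**Remark 3.** Any term of the Hamiltonian that is independent of $W$, such as an external field or a planted signal, can be absorbed into $\mu$. So among all these models, the zero-field spherical one has the smallest mean squared overlap. At $\beta=1$ that quantity has order $n^{-2/3}$ [9], [10], so no choice of $\mu$ gives a smaller order.

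## IV. Analysis

### A. The MSE in Terms of One Posterior Sample

Put $g=s/\sigma$ and
$$w=\omega^TW\omega,\qquad m=(g\cdot\omega)^2/n .$$
The posterior weight is then $\exp\big(\frac n2r(w+\theta m)-\frac n4r^2\big)$. Let
$$\Lambda=\|W\|_{\rm op}+(1+\theta)\|g\|^2/n .$$
For Gaussian $g$, the moments of $\Lambda$ are bounded in $n$, and $\Lambda\to3+\theta$ in probability.

We first bound the posterior norm. For $P\in\mathcal P_n(K)$, the partition function is at least $e^{-nK_1(1+\Lambda)}$, where $K_1$ depends only on $K$ and $\lambda'$. On $\{r\ge t\}$ with $t\ge4\Lambda$, the weight is at most $e^{-nt^2/8}$. Thus $\langle\mathbf 1\{r\ge t\}\rangle\le e^{-t^2/16}$ for $t\ge K_2(1+\Lambda)$, and
$$\sup_n\ \sup_{P\in\mathcal P_n(K)}\mathbb E\langle r^4\rangle<\infty .\tag{4}$$

The following is a form of [4, Lemma 1].

**Lemma 1.** *With $B=\mathbb E\langle r^2-rw\rangle$ and $C=\mathbb E\langle rm\rangle$,*
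$$\lambda'\Big(\mathrm{MSE}_n(P)-\frac{\mathbb E\|s\|^4}{n^2}\Big)=B-\frac{2\theta}\kappa\,C .\tag{5}$$

*Proof.* Expanding the square gives (5) with $\mathbb E\|\langle r\omega\omega^T\rangle\|_F^2$ in place of $B$, because $\sigma^2\sqrt{\lambda'}=\theta/\kappa$. The Gaussian process $w$ has covariance $2(\omega\cdot\omega')^2/n$. Gaussian integration by parts therefore gives
$$\mathbb E\langle rw\rangle=\mathbb E\langle r^2\rangle-\mathbb E\|\langle r\omega\omega^T\rangle\|_F^2 .\qquad\square\tag{6}$$

For the Gaussian signal, $\mathbb E\|s\|^4/n^2=\sigma^4(1+2/n)$. A lower bound on the MSE thus requires upper bounds on $w$ and $m$ under the posterior.

### B. A Comparison Inequality for Spherical Integrals

Let $\mu$ be a probability on $\mathbb S^{n-1}$, let $O$ be a Haar orthogonal matrix, and put $y=O^T\omega$. For $\ell\in\mathbb R^n$, let $\langle\cdot\rangle$ now denote the Gibbs measure proportional to $\exp(\sum_i\ell_iy_i^2)\,\mu(d\omega)$. Define
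$$p_i^\mu(\ell)=\mathbb E_O\langle y_i^2\rangle,\qquad S_k^\mu=\sum_{i\le k}p_i^\mu .$$
These are smooth functions of $\ell$, unchanged when a constant is added to all the $\ell_i$. For $\mu=\nu$, the $p_i$ are the logarithmic derivatives of the rank-one spherical integral.

**Theorem 4.** *If $\ell_1\ge\dots\ge\ell_n$, then $S_k^\mu(\ell)\le S_k^\nu(\ell)$ for every $k$ and every $\mu$.*

*Proof.* We derive a system of differential inequalities and apply a maximum principle to it.

*Step 1: rotations.* Multiply $O$ on the right by a rotation of the $(i,j)$ plane, so that $\dot y_i=y_j$ and $\dot y_j=-y_i$. By Haar invariance, $\mathbb E_O\langle y_iy_j\rangle$ does not change. Differentiating gives, for $i\neq j$,
$$p_i^\mu-p_j^\mu=2(\ell_i-\ell_j)\,\mathbb E_O\big[\langle y_i^2y_j^2\rangle-\langle y_iy_j\rangle^2\big].\tag{7}$$

*Step 2: summing across a gap.* Suppose $\ell_k>\ell_{k+1}$. Put $T=\sum_{i\le k}y_i^2$ and $D_k=\sum_{i\le k}\partial/\partial\ell_i$. Then
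$$\sum_{i\le k<j}y_i^2y_j^2=T(1-T),\qquad D_kS_k^\mu=\mathbb E_O\big[\langle T^2\rangle-\langle T\rangle^2\big].$$
Dividing (7) by $2(\ell_i-\ell_j)$ and summing, we obtain
$$D_kS_k^\mu+\sum_{i\le k<j}\frac{p_i^\mu-p_j^\mu}{2(\ell_i-\ell_j)}=S_k^\mu(1-S_k^\mu)-\mathrm{Var}_O\langle T\rangle-\sum_{i\le k<j}\mathbb E_O\langle y_iy_j\rangle^2 .\tag{8}$$
For $\mu=\nu$ the last two terms vanish, since the Gibbs law of $y$ does not depend on $O$ and is invariant under sign changes. (Differential equations of this type are known for the uniform measure; see [11].)

Put $\Delta_k=S_k^\mu-S_k^\nu$ and $d_i=\Delta_i-\Delta_{i-1}$, so that $\Delta_0=\Delta_n=0$. Subtracting the two instances of (8) gives
$$D_k\Delta_k+\sum_{i\le k<j}\frac{d_i-d_j}{2(\ell_i-\ell_j)}\ \le\ (1-S_k^\mu-S_k^\nu)\,\Delta_k .\tag{9}$$

*Step 3: maximum principle.* Suppose that some $\Delta_k$ is positive somewhere on the chamber $\{\ell_1\ge\dots\ge\ell_n=0\}$. Since $|\Delta_k|\le1$, the function $(k,\ell)\mapsto e^{-2\ell_1}\Delta_k(\ell)$ attains a positive maximum. Fix a maximizing $\ell$, and take the largest $k$ that maximizes $\Delta_k(\ell)$.

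Then $1\le k<n$ and $d_k\ge0>d_{k+1}$. By (7), the equality $\ell_k=\ell_{k+1}$ would force $d_k=d_{k+1}$. Hence $\ell_k>\ell_{k+1}$. We can therefore move $\ell$ a little in both directions along $D_k$ without leaving the chamber, and maximality gives $D_k\Delta_k=2\Delta_k$.

Next we show that the double sum in (9) is nonnegative. For fixed $j>k$, the weights $1/(\ell_i-\ell_j)$ are positive and nondecreasing in $i\le k$. So $\sum_{i\le k}d_i/(\ell_i-\ell_j)$ is a nonnegative combination of the sums
$$\sum_{l<i\le k}d_i=\Delta_k-\Delta_l\ge0,\qquad 0\le l<k .$$
For fixed $i\le k$, the weights are positive and nonincreasing in $j>k$. So $-\sum_{j>k}d_j/(\ell_i-\ell_j)$ is a nonnegative combination of the sums
$$-\sum_{k<j\le l}d_j=\Delta_k-\Delta_l\ge0,\qquad k<l\le n .$$
Now (9) gives $2\Delta_k\le\Delta_k$, which contradicts $\Delta_k>0$. $\square$

**Lemma 2.** *Let $g$ be rotationally invariant and independent of $W$, with $\mathbb E\|g\|^2<\infty$. For $t\ge0$ and $a>0$, put $A=W+t\,gg^T/n$, and let $\langle\cdot\rangle_\mu$ be the Gibbs measure proportional to $e^{na\,\omega^TA\omega/2}\mu(d\omega)$. Then*
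$$\mathbb E\langle\omega^TA\omega\rangle_\mu\le\mathbb E\langle\omega^TA\omega\rangle_\nu,\qquad \mathbb E\langle m\rangle_\mu\le\mathbb E\langle m\rangle_\nu .$$
*Equality in the first bound implies that $\omega\omega^T$ has the same law under $\mu$ and $\nu$.*

*Proof.* Write $A=O\,\mathrm{diag}(\gamma)\,O^T$, where $\gamma_1\ge\dots\ge\gamma_n$ and $O$ is Haar and independent of $\gamma$. Take $\ell=na\gamma/2$. For any $\zeta_1\ge\dots\ge\zeta_n$ depending only on $\gamma$, Theorem 4 gives
$$\sum_i\zeta_i(p_i^\mu-p_i^\nu)=\sum_{k<n}(\zeta_k-\zeta_{k+1})\Delta_k\le0 .\tag{10}$$
The choice $\zeta=\gamma$ proves the first bound.

Given $A$, the law of $v=O^Tg$ is the law of $g$ reweighted by
$$\exp\Big(\frac t2\sum_i\gamma_iv_i^2-\frac{t^2}{4n}\|v\|^4\Big).$$
Sign changes show that $\mathbb E[vv^T/n\mid A]$ is a diagonal matrix $\mathrm{diag}(\zeta)$. Pairing $v$ with the vector obtained by swapping $v_i$ and $v_j$ shows that $\zeta_i\ge\zeta_j$ when $\gamma_i\ge\gamma_j$. The Gibbs measure depends only on $A$, so (10) proves the second bound.

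Suppose that equality holds in the first bound. The vector $\gamma$ has a positive density on the open chamber, so all $\Delta_k$ vanish identically, by (10) and continuity. Let $I_\mu(M)=\int e^{\omega^TM\omega}d\mu$. Integrating from $\ell=0$ gives
$$\mathbb E_O\ln I_\mu(O\,\mathrm{diag}(\ell)\,O^T)=\ln I_\nu(\mathrm{diag}(\ell))=\ln\mathbb E_O\,I_\mu(O\,\mathrm{diag}(\ell)\,O^T).$$
Equality in Jensen's inequality forces $I_\mu=I_\nu$ on all symmetric matrices. These functions are the Laplace transforms of the two laws of $\omega\omega^T$. $\square$

*Proof of Theorem 3.* Lemma 1 does not use the law of $s$, so it applies with $\sigma=1$. As $r$ is constant, the right side of (5) equals
$$r^2-r\,\mathbb E\langle w+\theta m\rangle-\Big(\frac2\kappa-1\Big)\theta r\,\mathbb E\langle m\rangle .$$
The hypothesis says that $\kappa\le2$. Apply Lemma 2 with $t=\theta$ and $a=r$. $\square$

*Proof of Corollary 1.* As in (6), $\mathbb E\langle w\rangle=\beta\big(1-\mathbb E\langle(\omega\cdot\omega')^2\rangle\big)$. Apply Lemma 2 with $t=0$. $\square$

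### C. Comparing Free Energies

From now on $g$ is standard Gaussian. For $a,b\ge0$, define
$$\Phi_\mu(a,b)=\frac2n\ln\int e^{\frac n2(aw+bm)}d\mu,\qquad \phi_\mu=\mathbb E\,\Phi_\mu .$$
The functions $\phi_\mu$ are Lipschitz, uniformly in $n$ and $\mu$. The Gaussian Poincaré inequality gives
$$\mathrm{Var}\,\Phi_\mu(a,b)\le(2a^2+4b^2)/n .\tag{11}$$

We use the following theorem of Guionnet and Maïda [12, Theorem 6]. Suppose that the spectral measures of symmetric matrices $M_n$ converge to a compactly supported $\varrho$, and that their extreme eigenvalues converge, the largest one to $\gamma_+$. Then
$$\frac2n\ln\int e^{\frac n2\omega^TM_n\omega}d\nu\ \longrightarrow\ \inf_{y>\gamma_+}\Big\{y-1-\int\ln(y-t)\,d\varrho(t)\Big\}.$$

For $M_n=aW+b\,gg^T/n$ with $a>0$, the measure $\varrho$ is the semicircle law on $[-2a,2a]$. The smallest eigenvalue tends to $-2a$. The largest tends to $2a$ if $b\le a$, and to $b+a^2/b$ otherwise [13]. For $y=z+a^2/z$ with $z\ge a$, the integral on the right equals $\ln z+a^2/(2z^2)$. Hence $\phi_\nu$ converges, locally uniformly on $[0,\infty)^2$, to
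$$\phi(a,b)=z+\frac{a^2}z-1-\ln z-\frac{a^2}{2z^2},\qquad z=\max(1,a,b).$$
This function is $C^1$, with
$$\partial_a\phi=a\Big[1-\Big(1-\frac1z\Big)^2\Big],\qquad \partial_b\phi=\Big(1-\frac{a^2}{b^2}\Big)\Big(1-\frac1b\Big)\mathbf 1\{b>\max(1,a)\}.$$
In particular,
$$r\,\partial_a\phi(r,\theta r)=r^2-q(r)^2,\qquad r\,\partial_b\phi(r,\theta r)=\alpha\,q(r).\tag{12}$$

**Lemma 3.** *Fix $R>0$. Uniformly in $\mu$, in $0\le a\le a'\le R$ and in $0\le b\le b'\le R$,*
$$\phi_\mu(a,b')-\phi_\mu(a,b)\le\phi(a,b')-\phi(a,b)+o(1),\tag{13}$$
$$\phi_\mu(a',b)-\phi_\mu(a,b)\le\phi(a',b)-\phi(a,b)+o(1).\tag{14}$$

*Proof.* For $a>0$, Lemma 2 gives $\partial_b\phi_\mu\le\partial_b\phi_\nu$. Integrating proves (13), and the case $a=0$ follows by continuity.

For (14), first condition on $g$ and absorb $e^{nbm/2}$ into $\mu$. Lemma 2 with $t=0$ gives $\partial_a\phi_\mu(a,b)\le\partial_a\phi_\nu(a,0)$. Since $\phi(a,b)=\phi(a,0)$ for $b\le\max(1,a)$, this proves (14) when $b\le1$ or $a\ge b$. Splitting $[a,a']$ at $b$, it remains to treat $b>1$ and $a'\le b$. In that case (14) reads
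$$\phi_\mu(a',b)-\phi_\mu(a,b)\le\frac{a'^2-a^2}2\Big[1-\Big(1-\frac1b\Big)^2\Big]+o(1).\tag{15}$$

We replace the spike by an external field. This linearization is standard for Ising models with a ferromagnetic term [14]; see [15] for related susceptibility bounds in that setting. Put $X=g\cdot\omega/\sqrt n$, so that $m=X^2$, and define
$$\Psi(a,h)=\frac2n\ln\int e^{\frac n2(aw+2hX)}d\mu,\qquad V(v,t)=\mathbb E\,\Psi(\sqrt v,\sqrt t),$$
$$F(v)=\max_{t\ge0}\big\{V(v,t)-t/b\big\}.$$
The maximum is attained because $V(v,t)\le V(v,0)+2\sqrt t$. Note also that $\mathbb E\Psi$ is even in $h$. We claim that, uniformly,
$$\phi_\mu(a,b)=F(a^2)+o(1).\tag{16}$$

The identity $bX^2=2hX-h^2/b+(h-bX)^2/b$ gives $\phi_\mu(a,b)\ge F(a^2)$. For the other direction, let $H$ be a grid of mesh at most $n^{-1/4}$ in $[-2R,2R]$, with $O(n^{1/4})$ points. On the event $\|g\|\le2\sqrt n$ we have $|bX|\le2R$, so the same identity gives
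$$\Phi_\mu(a,b)\le\max_{h\in H}\big\{\Psi(a,h)-h^2/b\big\}+n^{-1/2}+\frac2n\ln|H| .$$
Each $\Psi(a,h)$ has variance at most $(2a^2+4h^2)/n$. By (11) and Chebyshev's inequality, with probability $1-O(n^{-1/4})$ the variable $\Phi_\mu(a,b)$ and all the $\Psi(a,h)$, $h\in H$, are within $n^{-1/4}$ of their means. This proves (16).

Let $Q=\omega\cdot\omega'$ be the overlap of two samples from the Gibbs measure of $\Psi$. Gaussian integration by parts gives
$$\partial_vV=\tfrac12\big(1-\mathbb E\langle Q^2\rangle\big),\qquad \partial_tV=1-\mathbb E\langle Q\rangle .$$
Both expressions are continuous up to the boundary of the quadrant. At any maximizer $t$, including $t=0$, we have $\partial_tV\le1/b$. Therefore $\mathbb E\langle Q\rangle\ge1-1/b>0$, and so $\mathbb E\langle Q^2\rangle\ge(1-1/b)^2$.

The function $F$ is Lipschitz. Wherever it is differentiable, $F'(v)$ equals $\partial_vV$ at a maximizer. Thus $F'\le\frac12[1-(1-1/b)^2]$ almost everywhere. Together with (16), this proves (15). $\square$

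### D. Proof of Theorem 1

We return to the posterior of a general prior. Put
$$\xi_1=rw-r^2+q(r)^2,\qquad \xi_2=rm-\alpha\,q(r).$$

**Lemma 4.**

1. *Uniformly in $P\in\mathcal P_n(K)$, we have $\mathbb E\langle(\xi_1)_++(\xi_2)_+\rangle\to0$.*
2. *Uniformly over rotationally invariant $P\in\mathcal P_n(K)$, we have $\mathbb E\langle|\xi_1|+|\xi_2|\rangle\to0$.*
3. *If $\theta>1$ and $\theta^{-2}\le\delta\le1$, the conclusion of part 2 holds for $P_\delta$, with $\alpha$ replaced by $\alpha_\delta=\delta-\theta^{-2}$.*

*Proof.* Fix $R>1$ and $\epsilon>0$. First consider the Gibbs measure of $\Phi_\mu(a,b)$, with $(a,b)=(r_j,\theta r_j)$ and $r_j\in[1/R,R]$. For $\eta>0$, Markov's inequality bounds the Gibbs probability of $\{w>\partial_a\phi(a,b)+\epsilon/2\}$ by
$$\exp\frac n2\Big[\Phi_\mu(a+\eta,b)-\Phi_\mu(a,b)-\eta\big(\partial_a\phi(a,b)+\epsilon/2\big)\Big].$$
Since $\phi$ is $C^1$, we can choose $\eta$, independent of $r_j$, with
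$$\phi(a+\eta,b)-\phi(a,b)\le\eta\big(\partial_a\phi(a,b)+\epsilon/4\big).$$
By (14) and (11), the Gibbs probability is then at most $e^{-n\eta\epsilon/16}$, on an event whose probability tends to one uniformly in $\mu$ and $r_j$. By (13), the same holds for $\{m>\partial_b\phi(a,b)+\epsilon/2\}$, after decreasing $\eta$ if necessary.

Put $L=4+\theta$. Divide $[1/R,R]$ into finitely many intervals $I_j$, with left endpoints $r_j$ and lengths at most $\tau$. Choose $\tau\le\eta\epsilon/(32L)$ so small that both partial derivatives of $\phi$ at $(r,\theta r)$ vary by at most $\epsilon/2$ on each $I_j$. Discard the intervals of prior mass zero. Let $\mu_j$ be the law of $\omega$ under the normalization of $\mathbf 1\{r\in I_j\}e^{-nr^2/4}P(dx)$. This measure does not depend on the data.

On the event $\Lambda\le L$, the posterior law of $\omega$ given $r\in I_j$ has density at most $e^{n\tau L}$ with respect to the Gibbs measure of $\Phi_{\mu_j}(r_j,\theta r_j)$. The number of intervals does not depend on $n$. A union bound and (12) therefore give, uniformly in $P$,
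$$\mathbb E\big\langle\mathbf 1\{1/R\le r\le R,\ \max(\xi_1,\xi_2)>\epsilon R\}\big\rangle\to0 .$$

We have $|\xi_i|\le r(\Lambda+2)$. By (4), the $\xi_i$ are bounded in $L^2$, and the region $r\notin[1/R,R]$ contributes $O(1/R)$ to $\mathbb E\langle|\xi_i|\rangle$. Letting $n\to\infty$, then $\epsilon\to0$, then $R\to\infty$ proves part 1.

If $P$ is invariant, every $\mu_j$ equals $\nu$. Since $\phi_\nu\to\phi$ locally uniformly, the same argument with $-\eta$ in place of $\eta$, where $\eta<\min(1,\theta)/R$, controls the lower tails. This proves part 2.

For $P_\delta$, every $\mu_j$ is uniform on the sphere of the first $d=\lceil\delta n\rceil$ coordinates. Its averaged free energy at $(a,b)$ is $d/n$ times the $d$-dimensional $\phi_\nu$ at $(a\sqrt{n/d},b)$. It thus converges locally uniformly to the $C^1$ function $\delta\,\phi(a/\sqrt\delta,b)$. Because $\theta\ge1/\sqrt\delta$, this function satisfies (12) with $\alpha_\delta$ in place of $\alpha$. The argument for part 2 now proves part 3. $\square$

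By the definitions of $B$ and $C$,
$$B=\mathbb E\langle q(r)^2-\xi_1\rangle,\qquad C=\mathbb E\langle\alpha\,q(r)+\xi_2\rangle .\tag{17}$$
Insert this into (5) and apply part 1 of Lemma 4:
$$\mathrm{MSE}_n(P)\ge\sigma^4+\frac1{\lambda'}\,\mathbb E\big\langle q(r)^2-2q^\star q(r)\big\rangle-o(1).$$
Since $(q^\star)^2/\lambda'=\sigma^4\alpha^2$, this is (2). Part 2 gives the reverse inequality for invariant priors. $\square$

### E. Proof of Theorem 2

By Markov's inequality, $\mathcal G_n(\sigma')\subset\mathcal P_n(K)$ for $K=\max(1,2\sigma'^2)$.

*The radial identity.* Let $P\in\mathcal G_n(\sigma')$. Given $\omega$ and the data, $r$ has posterior density proportional to
$$r^{n/2-1}\exp\frac n2\Big[-\frac r{\theta'}+r(w+\theta m)-\frac{r^2}2\Big].$$
For bounded Lipschitz $f$, integration by parts in $r$ gives
$$\Big\langle f(r)\Big[1-\frac r{\theta'}-r^2+rw+\theta rm\Big]\Big\rangle=-\frac2n\langle rf'(r)\rangle .\tag{18}$$
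Define
$$\psi(r)=q(r)^2+\frac r{\theta'}-1,\qquad G(r)=\psi(r)-\theta\alpha\,q(r).$$
Then (18) and (4) give
$$\mathbb E\langle f(r)G(r)\rangle=\mathbb E\langle f(r)(\xi_1+\theta\xi_2)\rangle+O(1/n).\tag{19}$$

For $r\le r_c$ we have $G(r)=r/\theta'-1$. For $r\ge r_c$, the relation $\theta\alpha=1/r_c-r_c$ gives
$$G(r)=r\Big(q(r)-\frac1{r_c}+\frac1{\theta'}\Big).$$
So $G$ has a unique zero $r_G$, is negative before it and positive after it, and $q(r_G)=q_G$. The function $\psi$ is continuous and strictly increasing, with $\psi(0)=-1$ and $\psi(r_G)=\theta\alpha q_G\ge0$. Let $r_0\le r_G$ be its zero, and put
$$J(r)=q(r)^2-\frac2\kappa\,\psi(r).$$
We will prove that
$$\lim_{n\to\infty}\ \inf_{P\in\mathcal G_n(\sigma')}\mathrm{MSE}_n(P)=\sigma^4+\frac1{\lambda'}\min_{r_0\le r\le r_G}J(r).\tag{20}$$
Observe that $\sigma^4+J(r_G)/\lambda'=M_G$.

*Lower bound.* Take any sequence of priors in $\mathcal G_n(\sigma')$. Apply (19) with $f(r)=\min\{1,(r-r_G)_+\}$. By Lemma 4, the expectation of the nonnegative function $fG$ tends to zero. Together with (4), this gives $\mathbb E\langle(r-r_G)_+\rangle\to0$. Hence, by (17),
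$$0\le\theta C\le\theta\alpha q_G+o(1)=\psi(r_G)+o(1).$$

Put $\bar r=\mathbb E\langle r\rangle$. Identity (18) with $f=1$ gives
$$B=1-\bar r/\theta'+\theta C.\tag{21}$$
On the other hand, (17), Lemma 4 and the convexity of $q^2$ give $B\ge q(\bar r)^2-o(1)$. Therefore $\theta C\ge\psi(\bar r)-o(1)$.

Pass to any subsequence along which $\bar r$ and $C$ converge. The limit of $\theta C$ equals $\psi(\tilde r)$ for some $\tilde r\in[r_0,r_G]$, and $\lim\bar r\le\tilde r$ because $\psi$ is strictly increasing. By (21),
$$\lim\Big(B-\frac{2\theta}\kappa C\Big)\ \ge\ 1-\frac{\tilde r}{\theta'}+\Big(1-\frac2\kappa\Big)\psi(\tilde r)=J(\tilde r).$$
With (5), this proves the lower bound in (20).

*Attainment.* For $P_1$, apply (19) with $f(r)=\max\{-1,\min\{1,r-r_G\}\}$. Again $fG\ge0$, and part 2 of Lemma 4 shows that its expectation tends to zero. So $r\to r_G$ in probability under the posterior. By (4) and (17), $B\to q_G^2$ and $\theta C\to\psi(r_G)$. Thus $\mathrm{MSE}_n(P_1)\to M_G$.

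If $\theta\le1$ or $\theta\theta'\le1$, then $\alpha q_G=0$ and $r_0=r_G$. In this case (20) and part (a) are proved.

Now suppose $\theta>1$ and $\theta\theta'>1$, so that $r_c<r_0<r_G$. Fix $\tilde r\in[r_0,r_G]$. Since $0\le\psi(\tilde r)\le\theta\alpha\,q(\tilde r)$, there is $\delta\in[\theta^{-2},1]$ with
$$\psi(\tilde r)=\theta\alpha_\delta\,q(\tilde r).\tag{22}$$
The function $G_\delta=\psi-\theta\alpha_\delta q$ is negative on $[0,r_c]$ and is a convex quadratic beyond $r_c$. Its only zero is therefore $\tilde r$, where it changes sign. Repeat the argument for $P_1$, using $P_\delta$, $G_\delta$ and part 3 of Lemma 4. It gives $r\to\tilde r$, then $B\to q(\tilde r)^2$ and $\theta C\to\psi(\tilde r)$. So
$$\mathrm{MSE}_n(P_\delta)\to\sigma^4+J(\tilde r)/\lambda',$$
which completes the proof of (20).

*Minimization.* In this last case, $q=r-1/\theta$ ranges over $[q_0,q_G]$, where $q_G=\theta-1/\theta'$, and
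$$J=\Big(1-\frac2\kappa\Big)q^2-\frac{2q}{\kappa\theta'}+\frac2\kappa\Big(1-\frac1{\theta\theta'}\Big).$$
If $\kappa\le2$, then $J$ is decreasing and the minimum is at $q_G$. If $\kappa>2$, then $J=(1-2/\kappa)(q-\bar q)^2+\text{const}$. The minimum is then at $q_G$ unless $\bar q<q_G$, that is, unless $(\kappa-2)(\theta\theta'-1)>1$. This is exactly the region (3). There the minimum is at $\hat q<q_G$, which gives the value in part (b). Equation (22) gives the stated $\delta$, and $\delta<1$ because $G(\hat q+r_c)<0$. $\square$

## V. Conclusion

For a Gaussian signal, rotational invariance of the prior costs nothing asymptotically once the posterior law of the norm is given. Among priors with a Gaussian-distributed norm and an independent direction, the formula of [4] can be improved exactly in the region (3). The best improvement comes from restricting the prior to a coordinate subspace.

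The invariance of the signal is essential for Theorems 1–3. A sparse signal estimated with its own prior, for example, can have an error below the Gaussian MMSE [2]. Two questions remain open:

- How far can the condition $\lambda'\ge\lambda/4$ in Theorem 3 be weakened at fixed $n$? By Theorem 1, it is not needed in the limit for a Gaussian signal.
- Does Theorem 4 extend to spherical integrals of higher rank? Our proof uses rank one in the identity $\sum_{i\le k<j}y_i^2y_j^2=T(1-T)$.
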